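# Multilayer perceptrons with missing values: consistency in one formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit prediction with missing values when the optimal predictor is affine on each missing-values pattern. Le Morvan, Prost, Josse, Scornet and Varoquaux proved that, for bounded data, a ReLU network with one hidden layer of $2^d$ units is then Bayes consistent. Their proof obtains the weights from a coupled system of equations and inequalities. We replace it by one explicit identity, which is checked in a few lines and needs no auxiliary result. As complements, we use the identity to cover unbounded data and trained networks, and we show that for $d\ge3$ the smallest width that always suffices is exactly $2^{d-1}$.

## 1 Introduction

Incomplete data are often given to a neural network by filling the gaps with zeros and appending the indicators of the missing entries. Le Morvan et al. (2020a) justified this practice for linearly-generated data. Under a Gaussian pattern mixture model, the Bayes predictor consists of $2^d$ affine functions, one per pattern. Their main result (Theorem 6.1) states that, for bounded data, a multilayer perceptron (MLP) with $2^d$ hidden units is Bayes consistent for any predictor of this form. Later work introduced architectures that share parameters across patterns (Le Morvan et al., 2020b), minimax rates for linear models (Ayme et al., 2022), and risk bounds for deep networks (Ma et al., 2025). The only proof of the theorem that we know of is the original one, which takes several pages.

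Our contribution is a proof by a single formula. It keeps two ideas of Le Morvan et al. (2020a): one hidden unit serves each pattern, and the output bias is very negative. Its other ingredients are also familiar. Isolating a vertex of the cube by its Hamming distance is classical in threshold logic. Switching a term off with a large constant is the "big-M" device of integer programming (see Grimstad and Andersson, 2019, for its use with ReLU networks). Liang and Srikant (2017) multiply a bounded number by a bit with one ReLU, and Le Morvan et al. (2020b) show that a ReLU layer can imitate multiplication by the mask, up to constants. What we add is the observation that one constant, shared by all units, both selects the pattern and cancels in the output. No system of constraints then remains to be solved.

After fixing the setting, we state the theorem and prove it in full in Section 4.1. Sections 4.2 and 4.3 give two extensions, which are proved in the appendices and play no part in that proof.

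## 2 Problem setting

Let $X\in\mathbb R^d$ be the vector of features and $Y$ a real response with $\mathbb E[Y^2]<\infty$. The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. It may depend on $X$.

**Notation** (Observed data). For a pattern $m\in\{0,1\}^d$, put $obs(m)=\{j:m_j=0\}$ and $mis(m)=\{j:m_j=1\}$. The zero-imputed vector is $U=X\odot(\mathbf 1-M)$, where $\odot$ is the entrywise product. Observing the incomplete data amounts to observing $(U,M)$.

The risk of a predictor $f$ is $R(f)=\mathbb E[(Y-f(U,M))^2]$. It is minimized by the Bayes predictor $f^\star(U,M)=\mathbb E[Y\mid U,M]$. With $\|\cdot\|$ denoting the $L^2$ norm under the law of the data,

$$R(f)-R(f^\star)=\|f-f^\star\|^2. \tag{1}$$

**Notation** (Networks). Write $\mathrm{ReLU}(t)=\max(t,0)$. The MLPs with one hidden layer of $k$ units form the class $\mathcal F_k$ of functions

$$f(u,m)=v_0+\sum_{i=1}^k v_i\,\mathrm{ReLU}\big(A_i(u,m)\big),$$

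where $v_0,\dots,v_k\in\mathbb R$ and the activations $A_i:\mathbb R^{2d}\to\mathbb R$ are affine.

## 3 Bayes predictor

**Assumption 3.1** (Expanded form). *There are affine functions $g_m(u)=a_m+\langle b_m,u\rangle$, $m\in\{0,1\}^d$, with $b_m$ vanishing on $mis(m)$, such that almost surely*

$$f^\star(U,M)=g_M(U).$$

This is the hypothesis of the original theorem. It is written there as $f^\star=\langle W,\delta\rangle$, where $W$ concatenates the blocks $(\mathbb 1_{M=m},\,X_{obs(m)}\mathbb 1_{M=m})$.

**Example 3.1** (Gaussian pattern mixture). Suppose that

$$Y=\beta_0+\langle\beta,X\rangle+\varepsilon, \tag{2}$$

with $\varepsilon$ a centred Gaussian noise independent of $(X,M)$, and that $X$ is Gaussian given $M$. The conditional mean of one block of a Gaussian vector is affine in the other block. Hence $\mathbb E[X_{mis(m)}\mid X_{obs(m)},M=m]$ is affine in $X_{obs(m)}$, and Assumption 3.1 holds.

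## 4 Multilayer perceptron

### 4.1 Consistency

**Theorem 4.1** (MLP; Le Morvan et al., 2020a, Theorem 6.1). *Suppose that Assumption 3.1 holds and that $X$ has bounded support. Then the MLP with input $(X\odot(\mathbf 1-M),M)$ and one hidden layer of $2^d$ ReLU units is Bayes consistent: some $f\in\mathcal F_{2^d}$ equals $f^\star$ almost surely.*

The original statement calls the support "finite", which its proof uses in the sense of bounded. That proof establishes consistency in the sense written here. Networks fitted to a sample are treated in Section 4.2.

**Proof.** Since $U$ is bounded, there is a constant $C$ such that $|g_m(U)|\le C$ for all $m$, almost surely. Define

$$\boxed{\,f_C(U,M)=-C+\sum_{m\in\{0,1\}^d}\mathrm{ReLU}\Big(g_m(U)+C-2C\,\|M-m\|_1\Big).\,} \tag{3}$$

Each $|M_j-m_j|$ is $M_j$ or $1-M_j$, according as $m_j$ is $0$ or $1$. The activations are thus affine in $(U,M)$, and $f_C\in\mathcal F_{2^d}$.

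For $m\ne M$, the activation is at most $C+C-2C=0$. For $m=M$, it is $g_M(U)+C\ge0$. Therefore $f_C(U,M)=-C+g_M(U)+C=f^\star(U,M)$. ∎

The weights can be read off (3). Unit $m$ has weights $b_m$ on $U$, weights $2C(2m-\mathbf 1)$ on $M$, and bias $a_m+C-2C\|m\|_1$. All output weights equal $1$, and the output bias is $-C$.

**Comparison with the original proof.** Appendix E of Le Morvan et al. (2020a) has four steps, each of which disappears here.

1. It divides the mask weights by the data weights to interpret them as imputation constants, so vanishing weights need a separate case. Formula (3) involves no division.
2. It solves $2^{2d}$ inequalities to pair units with patterns, distinguishing the ways in which two patterns can differ. We only use that distinct patterns are at distance at least $1$.
3. It imposes further equations to match the slopes and intercepts of $f^\star$. In (3), the function $g_m$ is placed in unit $m$ from the start.
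4. It shows that the two sets of constraints are compatible, by solving eight equations and one inequality per unit. In (3), the selection term vanishes on the unit's own pattern, so it cannot disturb $g_m$.

### 4.2 Unbounded data and trained networks

Bounded support excludes the non-degenerate Gaussian models of Example 3.1, but formula (3) still applies to them in the limit. Let $R_n$ be the empirical quadratic risk on $n$ i.i.d. observations, and let $T_Lt=\max(-L,\min(t,L))$ denote clipping at level $L$.

**Proposition 4.1** (Empirical risk minimization). *Suppose that Assumption 3.1 holds and that $X$ is square integrable.*

*(i) The networks (3) satisfy $R(f_C)\to R(f^\star)$ as $C\to\infty$.*

*(ii) Let $\hat f_n\in\mathcal F_{2^d}$ satisfy $R_n(\hat f_n)-\inf_{\mathcal F_{2^d}}R_n\to0$ almost surely. Then $\|T_L\hat f_n-T_Lf^\star\|\to0$ almost surely, for every $L>0$.*

*In particular, in the setting of Theorem 4.1, $R(T_L\hat f_n)\to R(f^\star)$ almost surely whenever $L$ bounds $|f^\star(U,M)|$.*

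The proof is in Appendix A. Part (ii) follows from part (i) by a standard truncation argument, in the manner of Györfi et al. (2002, Chapter 10). For sub-Gaussian responses, Ma et al. (2025, Proposition 1) give a quantitative bound on the estimation error.

### 4.3 Number of hidden units

A variant of (3) halves the width, and no further reduction is possible in general.

**Theorem 4.2** (Optimal width). *Let $d\ge3$.*

*(i) Under the hypotheses of Theorem 4.1, some $f\in\mathcal F_{2^{d-1}}$ equals $f^\star$ almost surely.*

*(ii) There is a distribution satisfying these hypotheses and Model (2) for which $\inf_{f\in\mathcal F_k}R(f)>R(f^\star)$ for all $k<2^{d-1}$.*

Appendix B contains the proof. For (i), only the patterns with an even number of missing entries receive a unit. An odd pattern activates the units of its $d$ neighbours, each of which corrects one coordinate of its slope. Part (ii) is a dimension count: there are $d\,2^{d-1}$ slopes to match, and each unit supplies $d$ parameters for them.

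## 5 Discussion and conclusion

Consistency of the MLP comes down to one fact: the Hamming distance from the mask to a fixed pattern is an affine function of the mask. Subtracting a large multiple of this distance confines a unit to its pattern without changing what it computes there.

These results concern representation and empirical risk minimization. Like the original theorem, they do not guarantee that gradient descent finds suitable weights. The lower bound on the width is a worst-case statement, so smaller networks may suffice when the patterns share structure.

---

# Supplementary materials

## A Proof of Proposition 4.1

**Approximation.** Let $C\ge0$. In (3), the unit $m=M$ outputs

$$g_M(U)+C+\mathrm{ReLU}(-g_M(U)-C),$$

and any other unit $m$ outputs at most $\mathrm{ReLU}(g_m(U)-C)$. Hence

$$0\le f_C(U,M)-f^\star(U,M)\le\sum_m\mathrm{ReLU}\big(|g_m(U)|-C\big).$$

Each $g_m(U)$ is square integrable, so the right-hand side tends to $0$ in $L^2$ by dominated convergence. Together with (1), this proves (i).

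**A uniform law of large numbers.** We use three textbook facts (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6).

- The open and closed half-spaces of a Euclidean space form a class of finite Vapnik–Chervonenkis (VC) dimension.
- Taking a bounded number of unions and intersections preserves finite VC dimension.
- Over a countable class of measurable sets of finite VC dimension, empirical frequencies converge to probabilities uniformly, almost surely.

Fix an integer $K\ge L$ and put $k=2^d$. For $f\in\mathcal F_k$, let $\ell_f(u,m,y)=(T_Ky-T_Kf(u,m))^2$. Split $\mathbb R^{2d+1}$ according to which activations are positive, and according to the positions of $y$ and $f(u,m)$ relative to $[-K,K]$. This gives at most $9\cdot2^k$ polyhedra, on each of which $T_Ky-T_Kf$ is affine. For $t\ge0$, the set $\{\ell_f>t\}$ is therefore a union of at most $18\cdot2^k$ intersections of at most $k+5$ half-spaces.

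The frequencies of these sets thus converge uniformly over rational weights and rational $t$, and over all $t\ge 0$ by right-continuity. Integrating over $t\in[0,4K^2]$ gives, almost surely,

$$\sup_{f\in\mathcal F_k}\Big|\frac1n\sum_{i=1}^n\ell_f\big(U^{(i)},M^{(i)},Y^{(i)}\big)-\|T_KY-T_Kf\|^2\Big|\to0. \tag{4}$$

The supremum extends from rational to real weights because both terms are continuous in the weights.

**Consistency.** By (i) and the strong law of large numbers, almost surely

$$\limsup_n R_n(\hat f_n)\le\inf_{C\in\mathbb N}R(f_C)=R(f^\star).$$

Clipping is $1$-Lipschitz, so $\ell_f\le(y-f)^2$. Then (4) yields $\limsup_n\|T_KY-T_K\hat f_n\|^2\le R(f^\star)$. Since $T_L=T_LT_K$, equation (1) gives

$$\|T_L\hat f_n-T_Lf^\star\|^2\le\|T_K\hat f_n-f^\star\|^2=\|Y-T_K\hat f_n\|^2-R(f^\star).$$

By the triangle inequality, the upper limit of the right-hand side is at most

$$\Big(\sqrt{R(f^\star)}+\|Y-T_KY\|\Big)^2-R(f^\star),$$

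which tends to $0$ as $K\to\infty$. This proves (ii). If $|f^\star|\le L$ almost surely, then $T_Lf^\star=f^\star$, and the last assertion follows from (1). ∎

## B Proof of Theorem 4.2

### B.1 Upper bound

Call a pattern $m$ even or odd according to the parity of $\|m\|_1$, and let $m^j$ be $m$ with its $j$-th entry flipped.

**Sharing an odd pattern among its neighbours.** For odd $p$, define $c_p\in\mathbb R$ and $w_p\in\mathbb R^d$ by

$$g_p(u)-\sum_{i=1}^d g_{p^i}(u)=c_p+\langle w_p,u\rangle .$$

For even $m$, define

$$h_m(U,M)=g_m(U)+\sum_{j=1}^d\Big(w_{m^j,j}\,m_jU_j+\frac{c_{m^j}}{d}\,|M_j-m_j|\Big),$$

which is affine in $(U,M)$. We claim that

$$\sum_{m\text{ even},\ \|M-m\|_1\le1}h_m(U,M)=g_M(U). \tag{5}$$

Because $M_jU_j=0$, the $j$-th summand in $h_m$ vanishes whenever $m_j=M_j$. If $M$ is even, the only term in (5) is therefore $h_M(U,M)=g_M(U)$.

If $M$ is odd, the terms in (5) are indexed by $m=M^1,\dots,M^d$. For $m=M^i$, only the summand $j=i$ remains, and we have $m^i=M$ and $m_iU_i=(1-M_i)U_i=U_i$. Thus

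$$h_{M^i}(U,M)=g_{M^i}(U)+w_{M,i}U_i+c_M/d.$$

Summing over $i$ gives (5).

**Construction of the network.** Choose $C$ such that $|h_m(U,M)|\le C$ for all even $m$, almost surely, and set

$$f(U,M)=-dC+\sum_{m\text{ even}}\mathrm{ReLU}\Big(h_m(U,M)+dC-(d-1)C\,\|M-m\|_1\Big).$$

This network belongs to $\mathcal F_{2^{d-1}}$. The offset added to $h_m$ is $dC$ at distance $0$ and $C$ at distance $1$. At larger distances it is at most $(2-d)C\le-C$. So the units appearing in (5) have nonnegative activations, and all the others output $0$.

The offsets of the units in (5) total $dC$: there is one offset $dC$ if $M$ is even, and there are $d$ offsets $C$ if $M$ is odd. By (5), $f(U,M)=g_M(U)$. ∎

### B.2 Lower bound

The classes $\mathcal F_k$ are nested, so we may take $k=2^{d-1}-1$.

**Choice of the slopes.** The set $J=\{(m,j):j\in obs(m)\}$ has $d\,2^{d-1}$ elements. For each family $S=(S_m)_{m\in\{0,1\}^d}$ of subsets of $\{1,\dots,k\}$, let

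$$V_S=\Big\{\Big(\sum_{i\in S_m}z_{ij}\Big)_{(m,j)\in J}\ :\ z\in\mathbb R^{k\times d}\Big\}.$$

This subspace of $\mathbb R^J$ has dimension at most $kd<|J|$. The finite union $V=\bigcup_SV_S$ is therefore closed and has Lebesgue measure zero. Pick $b\in\mathbb R^J\setminus V$ with no zero coordinate, and let $\eta>0$ be its distance to $V$ in the supremum norm. Put $b_{m,j}=0$ for $j\in mis(m)$.

**Choice of the distribution.** Let $\beta_0=0$, and let $\beta=b_{\mathbf 0}$ be the slope of the fully observed pattern. Draw $M$ uniformly. Given $M=m$, draw the observed coordinates independently and uniformly in $[-1,1]$. If $m\ne\mathbf 0$, let $j$ be the first missing index, set $X_j=\langle b_m-\beta,U\rangle/\beta_j$, and set the other missing coordinates to $0$.

Then $X$ is bounded and $\langle\beta,X\rangle=\langle b_M,U\rangle$. With $Y$ given by (2), Assumption 3.1 holds with $f^\star(U,M)=\langle b_M,U\rangle$.

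**Excess risk.** Let $f\in\mathcal F_k$ and $\rho=2^{-k}$. Let $z_{ij}$ be $v_i$ times the coefficient of $u_j$ in $A_i$. For each $m$, there is a set $S_m$ which, with probability at least $\rho$ given $M=m$, is exactly the set of units with positive activation. On that event, $f-f^\star$ agrees with an affine function $e_m(U)$ whose slopes are

$$\sum_{i\in S_m}z_{ij}-b_{m,j},\qquad j\in obs(m).$$

By the definition of $\eta$, there is a pair $(m,j)\in J$ for which this slope has absolute value at least $\eta$. Once the other coordinates are fixed, the condition $|e_m(U)|\le\rho\eta/2$ confines $U_j$ to an interval of length at most $\rho$. It therefore has probability at most $\rho/2$ given $M=m$. Consequently, $|f-f^\star|>\rho\eta/2$ with probability at least $\rho/2$ given $M=m$, and (1) yields

$$R(f)-R(f^\star)\ge2^{-d}\cdot\frac\rho2\cdot\Big(\frac{\rho\eta}2\Big)^2 .$$

This bound is positive and does not depend on $f$. ∎
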